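\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Br\'ezis--Lions estimate for the proximal point algorithm\\ in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the estimate of Br\'ezis and Lions for the residual of the proximal point algorithm with steps $c_n$, of order $(\sum c_n^2)^{-1/2}$, holds for $m$-accretive operators with a zero in every Banach space. For arbitrary steps and arbitrary sizes of the errors, we determine the exact worst case over all Banach spaces in terms of an explicit integral. For the relaxed algorithm, with parameters $\gamma_n\in[0,1]$ satisfying $\gamma_nc_n\le c_{n+1}$, we obtain a bound which is optimal up to an absolute constant. Without this condition the Hilbert space estimate can fail even for the best iterate. As a consequence, for an operator with a zero and summable errors, the unrelaxed algorithm converges weakly in $L^p$, $1<p<\infty$, whenever $\sum c_n^2=\infty$. We also obtain a full rate of asymptotic regularity, in every Banach space, for the multi-parameter algorithm of Yao and Noor under their hypotheses.
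\end{abstract}

\section{Introduction}

Stationary problems for conservation laws, nonlinear diffusions and Hamilton--Jacobi equations ask for a zero of an accretive operator $T$ in a space such as $L^1$ or $L^\infty$, whose norm is neither smooth nor strictly convex. The proximal point algorithm \cite{Rock}, which is also the implicit Euler scheme for $T$, is defined in any Banach space as soon as $T$ is $m$-accretive. From a point $z_1$ it generates
\begin{equation}\tag{$\mathsf{PPA}$}\label{PPA}
z_{n+1}=\J_{c_n}(z_n)+e_n,
\end{equation}
where $\J_c=(I+cT)^{-1}$, the steps $c_n$ are positive and the $e_n$ are errors. Its progress is measured by the \emph{residual}
\[
v_n:=\frac{z_n-\J_{c_n}(z_n)}{c_n}\in T(\J_{c_n}(z_n)).
\]
Ha\"{\i}m Br\'ezis and Pierre-Louis Lions \cite{BL} showed that in a Hilbert space, in the absence of errors, every zero $p$ of $T$ satisfies
\begin{equation}\label{BL}
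\norm{v_N}\le \frac{\norm{z_1-p}}{\sqrt{c_1^2+\dots+c_N^2}}.
\end{equation}
They deduced weak convergence to a zero under the condition $\sum c_n^2=\infty$, which cannot be weakened even in the plane.

The squares in \eqref{BL} come from the inner product. In a uniformly convex space one can use the modulus of convexity instead (see \cite{BR,Koh}), but in $L^p$ with $p>2$ this argument only gives the order $(\sum c_n^p)^{-1/p}$, and in $L^1$ or $L^\infty$ it gives nothing. For constant steps, asymptotic regularity in general Banach spaces is due to Simeon Reich and Itai Shafrir \cite{RS}. Adriana Nicolae \cite{Nic} obtained an exponential rate for it, in a more general geodesic setting. Much more is known about the Krasnosel'ski\u{\i}--Mann iteration of a nonexpansive map, for which an estimate of square root type holds in all normed spaces \cite{BB,CSV}, is sharp \cite{BC} and is stable under errors \cite{BCP}.

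We also study the relaxed algorithm and the multi-parameter algorithm of Yonghong Yao and Muhammad Aslam Noor \cite{YN},
\begin{equation}\tag{$\mathsf{KM\text{-}PPA}$}\label{KM}
z_{n+1}=\gamma_nz_n+(1-\gamma_n)\J_{c_n}(z_n)+e_n,
\end{equation}
\begin{equation}\tag{$\mathsf{mPPA}$}\label{mPPA}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J_{c_n}(z_n)+e_n,
\end{equation}
where $u$ is a given point, $\lambda_n,\gamma_n,\delta_n\in[0,1]$ and $\lambda_n+\gamma_n+\delta_n=1$. Our starting point is the quantitative analysis of \eqref{mPPA} in Hilbert spaces by Bruno Dinis and Pedro Pinto \cite{DP}. There, asymptotic regularity comes from a lemma of Tomonari Suzuki \cite{Suz05} and the hypothesis $c_{n+1}-c_n\to0$. It is quantified by a rate of metastability, while a full rate is given only conditionally. Suzuki's lemma holds in all Banach spaces, so one may ask what the true rate is in that generality, and whether consecutive steps need to be related at all. The rates for Halpern-type schemes in Banach spaces in \cite{FL} also rely on conditions linking consecutive parameters.

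For \eqref{PPA} we answer both questions completely. Let $w\in T(q)$ and put $e_0:=z_1-q$. Theorem~\ref{thmPPA} states that, in every Banach space and for all steps,
\begin{equation}\tag{$\star$}\label{star}
\norm{v_N}\le\norm w+\frac2\pi\sum_{k=0}^{N-1}\norm{e_k}\int_{-\infty}^{\infty}\prod_{j=k+1}^N\frac{1}{1+c_j^2t^2}\,dt .
\end{equation}
Moreover, for every choice of $N$, of the steps and of the numbers $\norm w,\norm{e_k}$, equality occurs in some finite-dimensional normed space. In particular, \eqref{BL} holds in all Banach spaces after multiplying its right-hand side by $2$.

Theorem~\ref{thmKM} gives the corresponding bound for \eqref{KM}, optimal up to an absolute constant, under the condition
\begin{equation}\tag{$O$}\label{O}
\gamma_nc_n\le c_{n+1}.
\end{equation}
This condition is void for \eqref{PPA}, and under the hypotheses of Yao and Noor it holds from some index on. Theorem~\ref{thmfail} shows that without it all the residuals can stay large, for parameters which in a Hilbert space force one of them to be small. We then extend the convergence theorem of Br\'ezis and Lions to finite-dimensional normed spaces and to uniformly convex spaces with a Fr\'echet differentiable norm (Corollary~\ref{corconv}). Under the quantitative hypotheses of \cite{DP}, we also give an explicit rate of asymptotic regularity for \eqref{mPPA} in every Banach space (Corollary~\ref{corrate}).

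The proofs estimate the distances between all pairs of iterates at once, and they build on several earlier ideas. For \eqref{PPA}, the recursive inequality between these distances is the one used by Crandall and Liggett \cite{CL} and Kobayashi \cite{Kob} to generate semigroups. With equal weights, Suzuki \cite{Suz14} used it to prove the asymptotic regularity of Chatterjea mappings, and we claim no novelty for the upper bound in the case of constant steps without errors or relaxation. Reading such a recursion as a random race is an idea of Cominetti, Soto and Vaisman \cite{CSV}, and our solution of it is a case of the reflection principle of Karlin and McGregor \cite{KMG}. Building extremal examples in $\ell_\infty$ from Lipschitz potentials follows Bravo and Cominetti \cite{BC}. For relaxed steps we use a cancellation which is available under \eqref{O}, together with an exponential supersolution.

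Section~\ref{secprel} collects the background and recalls the Hilbert space argument. Section~\ref{sectools} develops the tools that replace it. The main results are proved in Section~\ref{secmain}, and Section~\ref{secfinal} contains an extension to convex metric spaces and some remarks.

\section{Preliminaries}\label{secprel}

Let $X$ be a real Banach space. We identify a multi-valued operator on $X$ with its graph. A set $T\subset X\times X$ is \emph{accretive} if
\[
\norm{y-y'}\le\norm{y-y'+t(v-v')}\qquad\text{for all }(y,v),(y',v')\in T\text{ and }t>0.
\]
It is \emph{$m$-accretive} if in addition $I+cT$ is onto for some $c>0$, or equivalently for all $c>0$. In Hilbert spaces these are the maximal monotone operators. Throughout, $T$ is $m$-accretive and $S:=T^{-1}(0)$, which may be empty. Each $\J_c:X\to X$ is nonexpansive with fixed point set $S$, and $\norm{y-\J_1(y)}\le\norm v$ whenever $v\in T(y)$. A finite product of $m$-accretive operators is $m$-accretive on the $\ell_1$-sum of the underlying spaces. For $r>0$ the operator $\{(ry,rv):(y,v)\in T\}$ is $m$-accretive, so examples can be rescaled.

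We write $\ell_\infty^d$ for $\R^d$ with the maximum norm. Extension results of the following kind are classical (see \cite{ReichExt}), and we include the short proof.

\begin{lemma}\label{lemext}
Every nonempty accretive set $T_0\subset\ell_\infty^d\times\ell_\infty^d$ is contained in an $m$-accretive operator.
\end{lemma}

\begin{proof}
For $h>0$, the map $y+hv\mapsto y$, with $(y,v)\in T_0$, is well defined and nonexpansive. Extending each coordinate as a $1$-Lipschitz function gives a nonexpansive map $F_h$ on $\ell_\infty^d$. The operator $T_h:=(I-F_h)/h$ is accretive, and it is $m$-accretive by the contraction principle. The nonexpansive map $K_h:=(I+T_h)^{-1}$ sends $y+hv+v$ to $y+hv$ for all $(y,v)\in T_0$. By the Arzel\`a--Ascoli theorem, $K_h$ converges locally uniformly to a map $K$ along some sequence $h\to0$. The set $T:=\{(K(x),x-K(x)):x\in\ell_\infty^d\}$ is accretive, by passage to the limit, and $I+T$ is onto. It contains $T_0$ because $K(y+v)=y$ for $(y,v)\in T_0$.
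\end{proof}

The next two facts are used only in Corollary~\ref{corconv}.

\begin{lemma}\label{lemweak}
Let $X$ be uniformly convex.
\begin{enumerate}[$(i)$]
\item \textup{(\cite{Bro})} If $F:X\to X$ is nonexpansive and $x_n-F(x_n)\to0$, then every weak limit of a subsequence of $(x_n)$ is a fixed point of $F$.
\item \textup{(\cite{ReichWeak})} Suppose that the norm is Fr\'echet differentiable, with duality map $j$. If the maps $F_n:X\to X$ are nonexpansive, $x_{n+1}=F_n(x_n)$, and $p,p'$ are common fixed points of the $F_n$, then $\lim_n\langle x_n,j(p-p')\rangle$ exists.
\end{enumerate}
\end{lemma}

\subsection{A result by Br\'ezis and Lions}

\begin{notation}\label{not}
Given a sequence $(z_n)_{n\ge1}$ generated by one of the three algorithms, we put $y_n:=\J_{c_n}(z_n)$, so that $z_n=y_n+c_nv_n$ and $(y_n,v_n)\in T$. For $0\le k<N$ we define
\[
\sigma_{k,N}:=\Big(c_N^2+\sum_{k<j<N}(1-\gamma_j^2)c_j^2\Big)^{1/2},\qquad
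R_{k,N}:=\frac1\pi\int_{-\infty}^\infty\prod_{k<j\le N}\frac{1}{1+c_j^2t^2}\,dt.
\]
We regard \eqref{PPA} as the case $\gamma_n\equiv0$ of \eqref{KM}.
\end{notation}

For \eqref{PPA}, the product of the numbers $1+c_j^2t^2$, $k<j\le N$, lies between $1+\sigma_{k,N}^2t^2$ and $\exp(\sigma_{k,N}^2t^2)$. Hence, in this case,
\begin{equation}\label{Rsigma}
\frac{1}{\sqrt\pi\,\sigma_{k,N}}\le R_{k,N}\le\frac1{\sigma_{k,N}}.
\end{equation}

To explain where $\sigma_{0,N}$ and \eqref{O} come from, we recall the proof of \eqref{BL}, carried out for \eqref{KM} without errors. Let $X$ be a Hilbert space and $p\in S$.
\begin{enumerate}[(1)]
\item \underline{The energy inequality.} Since $z_{n+1}=y_n+\gamma_nc_nv_n$ and $\langle y_n-p,v_n\rangle\ge0$, we have $\norm{z_n-p}^2-\norm{z_{n+1}-p}^2\ge(1-\gamma_n^2)c_n^2\norm{v_n}^2$ and $\norm{z_N-p}\ge c_N\norm{v_N}$. Summing gives, for all parameters,
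\begin{equation}\label{best}
\min_{n\le N}\norm{v_n}\le\frac{\norm{z_1-p}}{\sigma_{0,N}}.
\end{equation}
\item \underline{Monotonicity of the residual.} We have $y_{n+1}+c_{n+1}v_{n+1}=y_n+\gamma_nc_nv_n$. Under \eqref{O}, accretivity with $t=c_{n+1}$ yields $\norm{y_{n+1}-y_n}\le(c_{n+1}-\gamma_nc_n)\norm{v_n}$, and therefore $\norm{v_{n+1}}\le\norm{v_n}$. So the minimum in \eqref{best} is $\norm{v_N}$.
\end{enumerate}
The second step is valid in every Banach space. The conclusion of the first is not, even up to a constant (Theorem~\ref{thmfail}).

\section{Doing without the inner product}\label{sectools}

Subsection~\ref{secpairs} derives a linear inequality for the distances between the points $y_n$. Subsection~\ref{secbar} reduces upper bounds for the residual to the construction of supersolutions of that inequality, and Subsection~\ref{secreal} provides a way to obtain lower bounds.

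Fix $N\ge1$ and parameters $c_n>0$, $\gamma_n\in[0,1]$ for $1\le n\le N$. Set $\gamma_0:=0$ and $c_0:=0$. For $0\le j<n\le N$ let
\[
P_{j,n}:=\prod_{j<i<n}\gamma_i,\qquad \alpha_{j,n}:=(1-\gamma_j)P_{j,n}.
\]
Empty products equal $1$, and sums over $j<n$ start at $j=0$. By telescoping,
\begin{equation}\label{weights}
\sum_{j\le k}\alpha_{j,n}=P_{k,n},\qquad\sum_{k<j<n}\alpha_{j,n}=1-P_{k,n}\qquad(0\le k<n).
\end{equation}

\subsection{An inequality for pairs of iterates}\label{secpairs}

In this subsection and the next, $(z_n)$ is generated by \eqref{KM} and \eqref{O} holds for $1\le n<N$. We fix $(q,w)\in T$ and put $y_0:=q$ and $e_0:=z_1-q$. By induction,
\begin{equation}\label{expand}
z_n=\sum_{j<n}\big(\alpha_{j,n}y_j+P_{j,n}e_j\big).
\end{equation}
For $1\le m<n\le N$ define
\[
\theta=\theta_{m,n}:=\frac{P_{m,n}\gamma_mc_m}{c_n}=\prod_{m\le i<n}\frac{\gamma_ic_i}{c_{i+1}},\qquad
\rho=\rho_{m,n}:=\frac{c_m}{c_m+(1-\theta)c_n}.
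\]
By \eqref{O} we have $\theta\in[0,1]$ and $\rho\in(0,1]$. Moreover,
\begin{equation}\label{balance}
(1-\rho)c_m=\rho(1-\theta)c_n .
\end{equation}
For a real function $\phi$ of pairs of indices, and for $1\le m<n\le N$, put
\[
(\M\phi)(m,n):=\rho\sum_{m<j<n}\alpha_{j,n}\,\phi(m,j)+(1-\rho)\sum_{j<m}\alpha_{j,m}\,\phi(j,n).
\]
The coefficients are nonnegative, and only pairs with a smaller sum of indices appear on the right. Finally, let
\[
\beta_k(m,n):=\begin{cases}(1-\rho)P_{k,m},&k<m,\\ \rho P_{k,n},&m\le k<n,\\0,&n\le k.\end{cases}
\]

\begin{lemma}\label{lempair}
The function $\Delta(m,n):=\norm{y_n-y_m}$ satisfies
\[
\Delta(m,n)\le(\M\Delta)(m,n)+\sum_{k<N}\beta_k(m,n)\norm{e_k}\qquad(1\le m<n\le N).
\]
\end{lemma}

\begin{proof}
We expand $z_n$ only down to $z_{m+1}=y_m+\gamma_mc_mv_m+e_m$. This gives
\[
z_n=P_{m,n}z_{m+1}+\sum_{m<j<n}\big(\alpha_{j,n}y_j+P_{j,n}e_j\big)=y_m+\theta c_nv_m+A,
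\]
where
\[
A:=\sum_{m<j<n}\alpha_{j,n}(y_j-y_m)+\sum_{m\le j<n}P_{j,n}e_j.
\]
Since $z_n=y_n+c_nv_n$, it follows that
\begin{equation}\label{cancel}
c_n(v_n-\theta v_m)=A-(y_n-y_m).
\end{equation}
Using \eqref{balance}, \eqref{cancel} and $c_mv_m=z_m-y_m$, we obtain
\begin{align*}
y_n-y_m+\rho c_n(v_n-v_m)&=y_n-y_m+\rho c_n(v_n-\theta v_m)-(1-\rho)c_mv_m\\
&=\rho A+(1-\rho)(y_n-z_m).
\end{align*}
Accretivity with $t=\rho c_n$ gives $\Delta(m,n)\le\rho\norm A+(1-\rho)\norm{y_n-z_m}$. Now expand $z_m$ by \eqref{expand} and apply the triangle inequality.
\end{proof}

We attach a time $t_n\ge0$ to each $y_n$ by
\begin{equation}\label{time}
t_0:=0,\qquad t_n:=c_n+\sum_{j<n}\alpha_{j,n}t_j .
\end{equation}
These are the points $y_n$ of the error-free iteration for the constant operator $-1$ on $\R$, with $q=z_1=0$. For that iteration, \eqref{cancel} reads
\begin{equation}\label{mean}
P_{m,n}t_m+\sum_{m<j<n}\alpha_{j,n}t_j=t_n-(1-\theta)c_n .
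\end{equation}
In particular $t_{m+1}-t_m=c_{m+1}-\gamma_mc_m$, which is also true for $m=0$. Thus \eqref{O} says that the times are in nondecreasing order. By \eqref{balance}, \eqref{time} and \eqref{mean}, the function $G(m,n):=t_n-t_m$ satisfies
\begin{equation}\label{gap}
\M G=\rho\big(G-(1-\theta)c_n\big)+(1-\rho)(G+c_m)=G.
\end{equation}

\subsection{Barriers}\label{secbar}

\begin{definition}
Let $0\le k<N$. A \emph{$k$-barrier} is a real function $\phi$, defined on the pairs $0\le m<n\le N$ with $n>k$, such that $\phi(m,n)=1$ for $m\le k$ and $\phi(m,n)\ge(\M\phi)(m,n)$ for $m>k$. Its \emph{value} is
\[
\val(\phi):=\frac1{c_N}\sum_{m<N}\alpha_{m,N}\,\phi(m,N).
\]
\end{definition}

\begin{remark}\label{remshift}
For $m>k$, the indices $j\le k$ enter $(\M\phi)(m,n)$ only through their total weight $P_{k,m}$, and similarly for $\val(\phi)$. All the other coefficients depend only on parameters with index larger than $k$. Hence a $0$-barrier for the shifted parameters $(\gamma_{k+j},c_{k+j})_{1\le j\le N-k}$ gives a $k$-barrier with the same value.
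\end{remark}

\begin{proposition}\label{propbar}
If $\phi_k$ is a $k$-barrier for each $k<N$, then
\[
\norm{v_N}\le\norm w+2\sum_{k<N}\val(\phi_k)\norm{e_k}.
\]
\end{proposition}

\begin{proof}
Let $\psi_k(m,n)$ be equal to $2\phi_k(m,n)$ if $k<m$, to $1$ if $m\le k<n$, and to $0$ if $n\le k$. For $1\le m<n\le N$, \eqref{weights} gives
\[
(\M\psi_k)(m,n)=\begin{cases}2(\M\phi_k)(m,n)-(1-\rho)P_{k,m},&k<m,\\1-\rho P_{k,n},&m\le k<n,\\0,&n\le k.\end{cases}
\]
In all three cases $\M\psi_k+\beta_k\le\psi_k$. We claim that
\begin{equation}\label{compare}
\Delta(m,n)\le\norm w\,G(m,n)+\sum_{k<N}\psi_k(m,n)\norm{e_k}\qquad(0\le m<n\le N).
\end{equation}
For $m=0$ this says that $\norm{y_n-q}\le t_n\norm w+\sum_{k<n}\norm{e_k}$. By accretivity and \eqref{expand},
\[
\norm{y_n-q}\le\norm{z_n-q-c_nw}\le c_n\norm w+\sum_{j<n}\big(\alpha_{j,n}\norm{y_j-q}+P_{j,n}\norm{e_j}\big),
\]
so this case follows by induction on $n$ from \eqref{weights} and \eqref{time}. For $m\ge1$, \eqref{compare} follows by induction on $m+n$ from Lemma~\ref{lempair}, \eqref{gap} and $\M\psi_k+\beta_k\le\psi_k$.

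Using \eqref{expand} once more,
\[
c_N\norm{v_N}=\norm{z_N-y_N}\le\sum_{m<N}\alpha_{m,N}\Delta(m,N)+\sum_{k<N}P_{k,N}\norm{e_k}.
\]
We insert \eqref{compare} and conclude by observing that
\[
\sum_{m<N}\alpha_{m,N}G(m,N)=c_N,\qquad\sum_{m<N}\alpha_{m,N}\psi_k(m,N)=2c_N\val(\phi_k)-P_{k,N}.\qedhere
\]
\end{proof}

\subsection{From distances to operators}\label{secreal}

Condition \eqref{O} is not assumed in this subsection. For $g:\{0,\dots,N\}\to\R$ and $1\le n\le N$, put
\[
Lg(n):=\frac1{c_n}\Big(\sum_{j<n}\alpha_{j,n}g(j)-g(n)\Big).
\]

\begin{lemma}\label{lemreal}
Let $d\le1$ be a pseudometric on $\{0,\dots,N\}$. Assume that for all $1\le m<n\le N$ there is a function $g$, $1$-Lipschitz with respect to $d$, such that
\begin{equation}\label{potential}
g(n)-g(m)=d(m,n)\qquad\text{and}\qquad Lg(n)\ge Lg(m).
\end{equation}
Then there are a finite-dimensional $\ell_\infty$ space, an $m$-accretive operator $T$ on it with $0\in T(0)$, and a point $z_1$ of norm $\frac12$, such that \eqref{KM} without errors satisfies
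\[
c_n\norm{v_n}=\sum_{j<n}\alpha_{j,n}\,d(j,n)\qquad(1\le n\le N).
\]
\end{lemma}

\begin{proof}
Take one function $g$ for each pair $(m,n)$, together with all the functions $d(\cdot,n)$. Add a constant to each of them so that its values lie in $[-\frac12,\frac12]$, which does not affect \eqref{potential}. Let $\mathcal G$ consist of the resulting functions and the constant $\frac12$. In $\ell_\infty(\mathcal G)$ define
\[
y_j:=(g(j))_{g\in\mathcal G},\qquad z_n:=\sum_{j<n}\alpha_{j,n}y_j,\qquad v_n:=\frac{z_n-y_n}{c_n}=(Lg(n))_{g\in\mathcal G},
\]
for $0\le j\le N$ and $1\le n\le N$. Then $\norm{y_j}=\frac12$ and $\norm{y_n-y_m}=d(m,n)$.

Let $t>0$. For $1\le m<n$, the coordinate given by \eqref{potential} shows that $\norm{y_n-y_m+t(v_n-v_m)}\ge d(m,n)$. The constant coordinate shows that $\norm{y_n+tv_n}\ge\frac12$. So the pairs $(y_n,v_n)$, $1\le n\le N$, and $(0,0)$ form an accretive set. Let $T$ be an extension given by Lemma~\ref{lemext}. Then $y_n=\J_{c_n}(z_n)$, $z_1=y_0$ and $z_{n+1}=\gamma_nz_n+(1-\gamma_n)y_n$. Finally, $\norm{z_n-y_n}\le\sum_{j<n}\alpha_{j,n}d(j,n)$, and the coordinate coming from $d(\cdot,n)$ gives equality.
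\end{proof}

\section{Quantitative analysis}\label{secmain}

We find the best barrier for \eqref{PPA} in Subsection~\ref{secexact} and an exponential barrier for \eqref{KM} in Subsection~\ref{secrelax}. Subsection~\ref{secO} examines condition \eqref{O}, and Subsections~\ref{secconv} and~\ref{secrev} contain the applications.

\subsection{The exact bound for the \texorpdfstring{$\mathsf{PPA}$}{PPA}}\label{secexact}

When $\gamma_n\equiv0$ we have $\alpha_{n-1,n}=1$ and $\theta=0$. With the convention $\phi(m,m)=0$, we then get
\begin{equation}\label{MPPA}
(\M\phi)(m,n)=\frac{c_m\,\phi(m,n-1)+c_n\,\phi(m-1,n)}{c_m+c_n}.
\end{equation}
Let $\zeta_1,\dots,\zeta_N,\zeta'_1,\dots,\zeta'_N$ be independent exponential random variables of mean $1$. Put $\tau_n:=\sum_{j=1}^nc_j\zeta_j$ and $\tau'_n:=\sum_{j=1}^nc_j\zeta'_j$, and define
\[
s(m,n):=\mathbb E\,\sgn(\tau'_n-\tau_m)\qquad(0\le m,n\le N).
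\]
The function $s$ is antisymmetric, nonincreasing in $m$ and nondecreasing in $n$. Also $s(0,n)=1$ for $n\ge1$, and $0\le s(m,n)\le1$ for $m\le n$.

\begin{lemma}\label{lemrace}
The function $s$ has the following properties.
\begin{enumerate}[$(i)$]
\item $(c_m+c_n)s(m,n)=c_m\,s(m,n-1)+c_n\,s(m-1,n)$ for $m,n\ge1$.
\item $s(N-1,N)=c_NR_{0,N}$.
\item $s(m-1,n)+s(m,n-1)\le s(m-1,n-1)+s(m,n)$ for $1\le m<n$.
\item $|s|$ is a pseudometric on $\{0,\dots,N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. By lack of memory, the law of $c_n\zeta'_n-c_m\zeta_m$ is a mixture of the law of $c_n\zeta'_n$, with weight $c_n/(c_m+c_n)$, and the law of $-c_m\zeta_m$, with weight $c_m/(c_m+c_n)$. Add the independent variable $\tau'_{n-1}-\tau_{m-1}$ and take the expected sign.

$(ii)$. The variable $Z:=\tau'_{N-1}-\tau_{N-1}$ is symmetric, with characteristic function $\prod_{j=1}^{N-1}(1+c_j^2t^2)^{-1}$. Hence
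\[
s(N-1,N)=\mathbb E\,\sgn(Z+c_N\zeta'_N)=\mathbb P(|Z|<c_N\zeta'_N)=\mathbb E\exp(-|Z|/c_N).
\]
The claim follows from Fubini's theorem and the identity $\exp(-|x|/c)=\frac c\pi\int_{-\infty}^\infty\frac{\exp(itx)}{1+c^2t^2}\,dt$.

$(iii)$. Consider the commuting difference operators
\[
\partial_1f(m,n):=\frac{f(m-1,n)-f(m,n)}{c_m},\qquad\partial_2f(m,n):=\frac{f(m,n-1)-f(m,n)}{c_n}.
\]
We must show that $\Theta:=\partial_1\partial_2s$ is nonnegative for $1\le m<n$. Part $(i)$ says that $(\partial_1+\partial_2)s=0$ for $m,n\ge1$. Therefore $(\partial_1+\partial_2)\Theta=0$ for $m,n\ge2$, so that $\Theta(m,n)$ is a convex combination of $\Theta(m-1,n)$ and $\Theta(m,n-1)$. By antisymmetry $\Theta(m,m)=0$, and for $n\ge2$ we have $c_1c_n\Theta(1,n)=s(1,n)-s(1,n-1)\ge0$. The claim follows by induction on $m+n$.

$(iv)$. Let $i<j<k$. Summing $(iii)$ over $i<m\le j<n\le k$ gives $s(i,k)\le s(i,j)+s(j,k)$. The other two triangle inequalities hold because $s(i,j)\le s(i,k)$ and $s(j,k)\le s(i,k)$.
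\end{proof}

\begin{theorem}\label{thmPPA}
Let $T$ be an $m$-accretive operator on a Banach space and let $(z_n)$ be generated by \eqref{PPA}. Let $(q,w)\in T$ and $e_0:=z_1-q$. Then, for all $N\ge1$,
\begin{equation}\label{mainPPA}
\norm{v_N}\le\norm w+2\sum_{k=0}^{N-1}R_{k,N}\norm{e_k}\le\norm w+2\sum_{k=0}^{N-1}\frac{\norm{e_k}}{\sqrt{c_{k+1}^2+\dots+c_N^2}}.
\end{equation}
Conversely, let $N\ge1$, $c_1,\dots,c_N>0$ and $\omega,\varepsilon_0,\dots,\varepsilon_{N-1}\ge0$ be given. Then there is an example in a finite-dimensional normed space, with $\norm w=\omega$ and $\norm{e_k}=\varepsilon_k$ for all $k<N$, in which the first inequality is an equality.
\end{theorem}

\begin{proof}
By \eqref{MPPA} and Lemma~\ref{lemrace}$(i)$--$(ii)$, the function $s$ is a $0$-barrier of value $R_{0,N}$. By Remark~\ref{remshift} there is a $k$-barrier of value $R_{k,N}$ for every $k<N$. So \eqref{mainPPA} follows from Proposition~\ref{propbar} and \eqref{Rsigma}.

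For the converse, we apply Lemma~\ref{lemreal} to $d:=|s|$. Given $1\le m<n\le N$, consider the $1$-Lipschitz function
\[
g(i):=\min\{d(i,m),\ d(i,m-1)+d(m,n)-d(m-1,n)\}.
\]
We have $g(n)=d(m,n)$ and $g(m-1)\le d(m,n)-d(m-1,n)$. The triangle inequality gives $g(m)=0$, and Lemma~\ref{lemrace}$(iii)$ gives $g(n-1)=d(m,n-1)$. Hence, by Lemma~\ref{lemrace}$(i)$,
\[
Lg(n)-Lg(m)\ge\frac{d(m,n-1)-d(m,n)}{c_n}+\frac{d(m-1,n)-d(m,n)}{c_m}=0.
\]
Thus \eqref{potential} holds. We obtain an error-free example with $0\in T(0)$, $\norm{z_1}=\frac12$ and $\norm{v_N}=d(N-1,N)/c_N=R_{0,N}$.

Now apply this to the steps $c_{k+1},\dots,c_N$ and rescale. For each $k<N$ we get a space $X_k$, an operator $T_k$ with $0\in T_k(0)$, and a starting point $x_k$ of norm $\varepsilon_k$, whose residual after those steps has norm $2R_{k,N}\varepsilon_k$. (If $\varepsilon_k=0$, take $x_k=0$.) On the $\ell_1$-sum $\R\oplus X_0\oplus\dots\oplus X_{N-1}$, let $T$ be the product of the constant operator $\omega$ and the operators $T_k$. Take $q:=0$, $w:=(\omega,0,\dots,0)$, $e_k:=x_k\in X_k$ and $z_1:=e_0$. The component of $z_n$ in $X_k$ is $0$ for $n\le k$, equals $x_k$ for $n=k+1$, and afterwards follows the error-free iteration for $T_k$. Therefore $\norm{v_N}=\omega+2\sum_{k<N}R_{k,N}\varepsilon_k$.
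\end{proof}

\begin{remark}
For constant steps $c$ we have $R_{k,N}=c^{-1}4^{-i}\binom{2i}{i}$, where $i=N-k-1$. So, without errors and with a zero $p$, the worst residual is asymptotic to $2\norm{z_1-p}/(c\sqrt{\pi N})$. With constant steps and $S\neq\emptyset$, errors of size $\norm{e_k}=o(k^{-1/2})$ still give $v_N\to0$, since the sums $\sum_{0<k<N}(k(N-k))^{-1/2}$ are bounded. The case $N=1$ shows that the factor $2$ on the right of \eqref{mainPPA} cannot be lowered.
\end{remark}

\subsection{Relaxed steps}\label{secrelax}

\begin{lemma}\label{lemexp}
Assume \eqref{O} for $1\le n<N$. For every $k<N$ there is a $k$-barrier of value at most $3/\sigma_{k,N}$.
\end{lemma}

\begin{proof}
By Remark~\ref{remshift} we may take $k=0$. Write $\sigma:=\sigma_{0,N}$. For $1\le n\le N$ we have
\begin{equation}\label{variance}
c_n^2\le\sigma_{0,n}^2=\sum_{m<n}\big(c_{m+1}^2-\gamma_m^2c_m^2\big).
\end{equation}
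The summands are nonnegative by \eqref{O}, so $c_n\le\sigma$. Put $\xi:=9/(10\sigma)$. Then $\xi c_n<1$ for all $n\le N$, and we can define positive numbers $p_m$ by
\begin{equation}\label{pm}
p_0:=1,\qquad(1-\xi c_m)\,p_m=\sum_{j<m}\alpha_{j,m}\,p_j .
\end{equation}
Since $\alpha_{j,m+1}=\gamma_m\alpha_{j,m}$ for $j<m$ and $\alpha_{m,m+1}=1-\gamma_m$, we have $(1-\xi c_{m+1})p_{m+1}=(1-\xi\gamma_mc_m)p_m$. Recall that $t_{m+1}-t_m=c_{m+1}-\gamma_mc_m$. Hence the numbers $\mu_m:=p_m\exp(-\xi t_m)$ satisfy
\[
\ln\frac{\mu_{m+1}}{\mu_m}=\int_{\xi\gamma_mc_m}^{\xi c_{m+1}}\frac{x}{1-x}\,dx\ge\frac{\xi^2}{2}\big(c_{m+1}^2-\gamma_m^2c_m^2\big)\ge0 .
\]
Thus $1=\mu_0\le\dots\le\mu_N=:\mu$, and $\mu\ge\exp(\xi^2\sigma^2/2)$ by \eqref{variance}. For $0\le m\le n\le N$ define
\[
H(m,n):=p_m\exp(-\xi t_n),\qquad\phi(m,n):=\frac{\mu-H(m,n)}{\mu-1}.
\]
Then $\phi(0,n)\ge1$ and $\phi(m,m)\ge0$.

Let $1\le m<n\le N$. By \eqref{pm},
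\[
\sum_{j<m}\alpha_{j,m}H(j,n)=(1-\xi c_m)H(m,n).
\]
By \eqref{weights}, \eqref{mean} and Jensen's inequality,
\[
P_{m,n}H(m,m)+\sum_{m<j<n}\alpha_{j,n}H(m,j)\ge\exp\big(\xi(1-\theta)c_n\big)H(m,n)\ge\big(1+\xi(1-\theta)c_n\big)H(m,n).
\]
Multiply these two relations by $1-\rho$ and $\rho$, respectively, and add them. By \eqref{balance},
\[
(\M H)(m,n)+\rho P_{m,n}H(m,m)\ge H(m,n).
\]
The coefficients on the left add up to $1$. Consequently $(\M\phi)(m,n)+\rho P_{m,n}\phi(m,m)\le\phi(m,n)$, and so $\M\phi\le\phi$.

Lowering the values $\phi(0,n)$ to $1$ preserves this inequality and produces a $0$-barrier. By \eqref{pm}, its value is at most
\[
\frac1{c_N}\cdot\frac{\mu-(1-\xi c_N)\mu}{\mu-1}=\frac{\xi}{1-1/\mu}\le\frac{0.9}{1-\exp(-0.405)}\cdot\frac1\sigma<\frac3\sigma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thmKM}
Let $T$ be an $m$-accretive operator on a Banach space and let $(z_n)$ be generated by \eqref{KM}. Assume that $\gamma_nc_n\le c_{n+1}$ for $1\le n<N$. Let $(q,w)\in T$ and $e_0:=z_1-q$. Then
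\begin{equation}\label{mainKM}
\norm{v_N}\le\norm w+6\sum_{k=0}^{N-1}\frac{\norm{e_k}}{\sigma_{k,N}}.
\end{equation}
Conversely, for all such parameters and all prescribed values of $\norm w$ and $\norm{e_k}$, there is a finite-dimensional example in which the reverse inequality holds with $\frac35$ in place of $6$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{propbar} and Lemma~\ref{lemexp}. For the converse, consider $T(z):=i\xi z$ on the Euclidean plane $\mathbb C$, with $\xi:=1/\sigma_{0,N}$. For $0\le x\le x'$ we have $(1+x')/(1+x)\le\exp(x'-x)$. So, by \eqref{O} and \eqref{variance}, the error-free iteration satisfies
\[
|v_N|^2=\xi^2|z_1|^2\prod_{m<N}\frac{1+\xi^2\gamma_m^2c_m^2}{1+\xi^2c_{m+1}^2}\ge\xi^2|z_1|^2\exp(-1)\ge\Big(\frac{3|z_1|}{5\sigma_{0,N}}\Big)^2 .
\]
Apply this to each shifted sequence of parameters and form the $\ell_1$-sum as in the proof of Theorem~\ref{thmPPA}.
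\end{proof}

\subsection{The condition on the parameters}\label{secO}

In Theorem~\ref{thmKM} one cannot replace \eqref{O} by $\gamma_nc_n\le Kc_{n+1}$ for any $K>1$, even at the cost of a larger constant. Indeed, take $X=\R$, $\gamma_n=\frac12$, $c_n=(2K)^{-n}$, $T(x)=x/c_N$, $z_1=1$ and no errors. Then $z_N\ge2^{1-N}$ and $v_N=z_N/(2c_N)\ge K^N$, whereas $\sigma_{0,N}\ge c_1/2$.

That example concerns the last iterate. In Hilbert spaces the best iterate obeys \eqref{best} whether or not \eqref{O} holds. The next result shows that, in general Banach spaces, no bound which tends to zero as $\sigma_{0,N}\to\infty$ can take the place of \eqref{best}.

\begin{theorem}\label{thmfail}
For every integer $M\ge1$ there are $N$, parameters $\gamma_n\in[0,1)$ and $c_n\in(0,1]$ with $\sigma_{0,N}^2\ge M$, and an $m$-accretive operator $T$ on a finite-dimensional $\ell_\infty$ space with $0\in T(0)$, such that some error-free sequence \eqref{KM} with $\norm{z_1}=\frac12$ satisfies $\norm{v_n}\ge\frac12$ for all $n\le N$.
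\end{theorem}

\begin{proof}
Let $\eta:=1/(10M)$ and $N:=20M^2$. For $1\le n\le N$ put
\[
(\gamma_n,c_n):=\begin{cases}(1-\eta,\ 1),&n\text{ odd},\\(0,\ \eta^{2(N+1-n)}),&n\text{ even}.\end{cases}
\]
The odd indices give $\sigma_{0,N}^2\ge N\eta/2=M$. If $n$ is odd, then $\alpha_{n-1,n}=1$. If $n$ is even, then $\alpha_{n-1,n}=\eta$ and $\alpha_{n-2,n}=1-\eta$.

Define $r_{2i}:=1-3i\eta^2$ and $r_{2i+1}:=r_{2i}-2\eta$. The numbers $r_0,\dots,r_N$ lie in $[\frac12,1]$, so $d(m,n):=r_{\min\{m,n\}}$, for $m\ne n$, defines a metric. We verify \eqref{potential} for $1\le m<n\le N$, in three cases.
\begin{enumerate}[$(i)$]
\item If $m$ is even, take $g:=-d(\cdot,n)$. Since $c_m\le\eta^2c_n$,
\[
Lg(m)=\frac{r_m-\eta r_{m-1}-(1-\eta)r_{m-2}}{c_m}=-\frac{\eta^2}{c_m}\le-\frac1{c_n}\le Lg(n).
\]
\item If $m$ is odd and $n=m+1$, take $g:=d(\cdot,m)$. Then
\[
Lg(n)=\frac{(1-\eta)r_{m-1}-r_m}{c_n}\ge\frac\eta{c_n}\ge1\ge r_{m-1}=Lg(m).
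\]
\item If $m$ is odd and $n\ge m+2$, take $g:=\min\{d(\cdot,m),d(\cdot,m-1)\}$. This function vanishes at $m-1$ and $m$, and equals $r_m$ at all larger indices. Since $\alpha_{j,n}=0$ for $j\le m$, we get $Lg(n)=0=Lg(m)$.
\end{enumerate}
In each case $g$ is $1$-Lipschitz and $g(n)-g(m)=d(m,n)$. Lemma~\ref{lemreal} yields an example with $c_n\norm{v_n}\ge\frac12$ for all $n\le N$. As $c_n\le1$, this completes the proof.
\end{proof}

\subsection{Convergence of the iterates}\label{secconv}

\begin{corollary}\label{corconv}
Let $T$ be an $m$-accretive operator on $X$ and let $(z_n)$ be generated by \eqref{KM}. Assume that \eqref{O} holds for all $n$ and that $\sigma_{0,n}\to\infty$.
\begin{enumerate}[$(i)$]
\item If $e_n=0$ for all $n\ge1$, then $\norm{v_n}$ converges to the distance from $0$ to the range of $T$.
\item Suppose that $S\ne\emptyset$, $\sum\norm{e_n}<\infty$ and $(\gamma_nc_n)$ is bounded. If $\J_1$ maps bounded sets to relatively compact sets, then $(z_n)$ converges strongly to a point of $S$. If $X$ is uniformly convex with a Fr\'echet differentiable norm, then $(z_n)$ converges weakly to a point of $S$.
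\end{enumerate}
For \eqref{PPA}, the assumptions on the steps reduce to $\sum c_n^2=\infty$.
\end{corollary}

\begin{proof}
$(i)$. Each $v_n$ belongs to the range of $T$, and by Theorem~\ref{thmKM} we have $\limsup\norm{v_n}\le\norm w$ for every $w$ in that range.

$(ii)$. Suppose first that there are no errors. Then $v_n\to0$ by $(i)$, and so
\[
\norm{z_{n+1}-\J_1(z_{n+1})}\le2\norm{z_{n+1}-y_n}+\norm{y_n-\J_1(y_n)}\le(2\gamma_nc_n+1)\norm{v_n}\to0.
\]
The maps $\gamma_nI+(1-\gamma_n)\J_{c_n}$ are nonexpansive and fix each $p\in S$, so $\norm{z_n-p}$ is nonincreasing. In the compact case, a subsequence of $(z_n)$ converges to a point of $S$, and hence the whole sequence does. In the uniformly convex case, any two weak subsequential limits $p,p'$ lie in $S$ by Lemma~\ref{lemweak}$(i)$. By Lemma~\ref{lemweak}$(ii)$ they satisfy $\langle p-p',j(p-p')\rangle=0$. Thus $p=p'$, and the bounded sequence $(z_n)$ converges weakly.

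In general, let $(z_n^m)_{n\ge m}$ be the error-free iteration with $z_m^m=z_m$. The assumptions pass to tails of the parameter sequences, so this iteration converges, in the relevant sense, to some $p_m\in S$. By nonexpansiveness, $\norm{p_{m+1}-p_m}\le\norm{e_m}$ and $\norm{z_n-z_n^m}\le\sum_{k\ge m}\norm{e_k}$. Hence $(p_m)$ converges strongly to some $p\in S$, and $(z_n)$ converges to $p$ in the relevant sense.
\end{proof}

Part $(ii)$ covers all finite-dimensional normed spaces and the spaces $L^p$, $1<p<\infty$.

\subsection{The \texorpdfstring{$\mathsf{mPPA}$}{mPPA} revisited}\label{secrev}

The algorithm \eqref{mPPA} is \eqref{KM} with the errors $\lambda_n(u-y_n)+e_n$. We assume that there are positive integers $a,c$ and functions $\ell,\Gamma,E:\N\to\N$ such that, for all $k\in\N$:
\begin{enumerate}[($Q_1$)]
\item $\lambda_n\le\frac1{k+1}$ for $n\ge\ell(k)$;
\item $\gamma_n\le1-\frac1a$ and $c_n\ge\frac1c$ for all $n\ge1$;
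\item $|c_{n+1}-c_n|\le\frac1{k+1}$ for $n\ge\Gamma(k)$;
\item $\sum_{n>E(k)}\norm{e_n}\le\frac1{k+1}$.
\end{enumerate}
These conditions are among the quantitative hypotheses of \cite{DP}. We need neither a lower bound on $\gamma_n$ nor the divergence of $\sum\lambda_n$.

\begin{corollary}\label{corrate}
Let $T$ be an $m$-accretive operator on a Banach space, let $p\in S$, and let $(z_n)$ be generated by \eqref{mPPA} under $(Q_1)$--$(Q_4)$. Let $b$ be a positive integer with $b\ge\max\{\norm{u-p},\norm{z_1-p}\}+\sum_{n\ge1}\norm{e_n}$. Then
\[
\forall k\in\N\ \forall n\ge\Phi(k)\ \left(\norm{z_n-\J_{c_n}(z_n)}\le\frac1{k+1}\ \wedge\ \frac{\norm{z_{n+1}-z_n}}{1-\gamma_n}\le\frac2{k+1}\right),
\]
where $\Phi(k):=r^2+1+\max\{\ell(r^2),\Gamma(2cr^2),E(r)\}$ and $r:=72ab(k+1)$.
\end{corollary}

\begin{proof}
By induction, $\norm{y_n-p}\le\norm{z_n-p}\le\max\{\norm{u-p},\norm{z_1-p}\}+\sum_{1\le j<n}\norm{e_j}\le b$. Hence $\norm{u-y_n}\le2b$.

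Let $n\ge\Phi(k)$ and $m:=n-r^2$. For $m\le j<n$ we have $|c_{j+1}-c_j|\le1/(2cr^2)\le c_j/a$. Therefore $\gamma_jc_j\le c_{j+1}$ and $c_j\ge c_n-1/(2c)\ge c_n/2$. Since $1-\gamma_j^2\ge1/a$, it follows that
\[
\sigma_{n-i,n}^2\ge\frac{i\,c_n^2}{4a}\qquad(1\le i\le r^2+1).
\]
We apply Theorem~\ref{thmKM}, with $(q,w)=(p,0)$, to the iteration started at $z_m$. This gives
\[
c_n\norm{v_n}\le12\sqrt a\,\Big(\frac br+\sum_{i=1}^{r^2}\frac{2b\lambda_{n-i}+\norm{e_{n-i}}}{\sqrt i}\Big)\le12\sqrt a\,\Big(\frac br+\frac{4b}r+\frac1r\Big)\le\frac1{k+1}.
\]
Finally,
\[
\frac{\norm{z_{n+1}-z_n}}{1-\gamma_n}\le c_n\norm{v_n}+a\big(2b\lambda_n+\norm{e_n}\big)\le\frac1{k+1}+\frac{3ab}r\le\frac2{k+1}.\qedhere
\]
\end{proof}

The second inequality supplies a full rate of convergence for the quantity in condition $(Q_S)$ of \cite{DP}.

\begin{remark}
For the Halpern-type algorithm, where $\gamma_n\equiv0$, the residual can be bounded without $(Q_3)$. In that case $\sigma_{n-i,n}\ge\sqrt i/c$, and the same computation with Theorem~\ref{thmPPA} gives $\norm{v_n}\le12bc/r$ for every integer $r\ge1$ and all $n>r^2+\max\{\ell(r^2),E(r)\}$.
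\end{remark}

\section{Final considerations}\label{secfinal}

The upper bounds in Theorems~\ref{thmPPA} and~\ref{thmKM} involve no modulus of the space or of the operator, and they do not require $T$ to have a zero. For the implicit Euler scheme with constant step $h$, the first of them is a smoothing estimate: at time $t=Nh$ the discrete velocity is at most $\norm w+2\norm{z_1-q}/\sqrt{th}$, for every $(q,w)\in T$ and every initial point.

Without relaxation, even the linear structure is dispensable. Let $(Y,d,W)$ be a convex metric space in the sense of Takahashi \cite{Tak}, that is,
\[
d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y)\qquad(x,y,z\in Y,\ \lambda\in[0,1]).
\]
Following the definition given for CAT(0) spaces in \cite{LNS}, call a family of maps $F_n:Y\to Y$ \emph{jointly firmly nonexpansive} with respect to $(c_n)$ if
\[
d(F_mx,F_ny)\le d\big(W(F_mx,x,t/c_m),\,W(F_ny,y,t/c_n)\big)
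\]
for all $x,y\in Y$, all $m,n\ge1$ and $0<t\le\min\{c_m,c_n\}$.

\begin{proposition}
Let $(F_n)$ be jointly firmly nonexpansive with respect to $(c_n)$ on a convex metric space, and let $x_n=F_nx_{n-1}$ for $n\ge1$. If $d(x_0,x_n)\le b$ for all $n\le N$, then $d(x_{N-1},x_N)\le b\,c_NR_{0,N}$.
\end{proposition}

\begin{proof}
Apply the definition to $x=x_{m-1}$ and $y=x_{n-1}$, and use convexity in each of the two variables. Subtract $d(x_m,x_n)$, divide by $t$ and let $t\to0$. The result is
\[
(c_m+c_n)\,d(x_m,x_n)\le c_m\,d(x_m,x_{n-1})+c_n\,d(x_{m-1},x_n).
\]
By Lemma~\ref{lemrace}$(i)$ and induction on $m+n$, we get $d(x_m,x_n)\le b\,s(m,n)$ for $m\le n\le N$. Now use Lemma~\ref{lemrace}$(ii)$.
\end{proof}

We close with the limits of these results. The exactness in Theorem~\ref{thmPPA} refers to the class of all Banach spaces, and a particular space may have a smaller constant, as \eqref{BL} shows. For \eqref{KM} we have only placed the best constant in \eqref{mainKM} between $2$ and $6$. Corollary~\ref{corrate} treats the anchor as an error. This is why it needs no regularity of $(\lambda_n)$, but for the same reason it does not recover the faster rates known for special choices of the weights \cite{FL}. Finally, all our rates concern residuals, and none is claimed for the convergence of the iterates themselves.

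\end{document}
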